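\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[ruled,linesnumbered,noend]{algorithm2e}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{observation}[theorem]{Observation}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem*{remark*}{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\dF}{\mathbf{d}_{dF}}
\newcommand{\one}{{\bullet}}
\newcommand{\any}{{\ast}}
\newcommand{\no}[1]{[\neg #1]^{*}}
\newcommand{\addr}[1]{\langle #1\rangle}

\title{Tight Bounds and Sharp Thresholds for Complexity Reduction\\ under Discrete Fr\'echet Distance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
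\maketitle

\begin{abstract}
A complexity reduction replaces a time series by a short one that has approximately the same discrete Fr\'echet distance to every time series with $\ell$ vertices. Driemel, H\"ockendorff, Psarros, Sohler, and Yue \cite{DHPSY26} proved that for distortion $1+\eps$ a length doubly exponential in $\ell$ suffices, whatever the length of the input. The same distances can be stored in singly exponential space, so one might expect a much better bound.

We show that the doubly exponential length is necessary, and we determine the order of growth of the optimal length for every constant distortion $\alpha>1$ apart from three threshold values. It is $2^{2^{\Theta(\ell)}}$ for $\alpha<4/3$, it is $2^{\Theta(\ell\log\ell)}$ for $4/3<\alpha<3/2$, it is $2^{\Theta(\ell)}$ for $3/2<\alpha<2$, and it is polynomial for $\alpha>2$. For curves in $\RR^d$ and distortion $1+\eps$ we prove the tight bound $2^{(1/\eps)^{\Theta(d\ell)}}$. Finally, one additional coordinate removes one exponential: every time series can be replaced by a curve with $(1/\eps)^{O(\ell)}$ vertices in the plane with the maximum norm, and no ambient metric space does better.

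The main lower bound is a time series with four distinct values that spells out the run of a binary counter. Short queries force every approximation of it to repeat the whole run.
\end{abstract}

\section{Introduction}

Long time series are often compared only with short ones. In $(k,\ell)$-median clustering \cite{DKS16} the input series are arbitrary, but every center has $\ell$ vertices. The same asymmetry appears in distance oracles and in nearest neighbor search with short queries \cite{DPS19,FF20,FFK23}. Under the discrete Fr\'echet distance the short series form a space of doubling dimension $\Theta(\ell)$, whereas the dimension of the input grows with its length. It is therefore attractive to replace each input by a short time series that no center can tell apart from it. The replacement is an object of the same kind, so existing algorithms apply to it unchanged.

Driemel, H\"ockendorff, Psarros, and Sohler \cite{DHPS25} discovered that such a \emph{complexity reduction} exists, with error $1\pm\eps$ and a length that depends only on $\ell$ and $\eps$. They used it to obtain the first near linear time approximation scheme for $(k,\ell)$-median with unbounded $k$. Their proof gave no bound on the length. In subsequent work on partially doubling metrics, the same authors and Yue \cite{DHPSY26} proved the bound $2^{O(\ell/\eps)^{2\ell+2}}$, with an algorithm whose running time contains a triply exponential term.

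There are reasons to suspect that this bound is wasteful. It comes from a pumping argument over all subsets of an exponentially large set. A data structure of singly exponential size approximates the same distances within $1+\eps$ \cite{DPS19,FF20}, and $O(\ell)$ numbers suffice for a factor of $2$ \cite{Bla26}. We show that the bound nevertheless has the right form, and we find the distortion at which it stops being necessary.

\subsection{Problem Definitions}

A \emph{curve} is a nonempty finite sequence of points, called vertices, in Euclidean space $\RR^d$. Its \emph{complexity}, or length, is the number of vertices. A \emph{time series} is a curve in $\RR$. A \emph{traversal} of $x=(x_1,\dots,x_z)$ and $y=(y_1,\dots,y_m)$ is a sequence of index pairs from $(1,1)$ to $(z,m)$ in which each step increases one or both indices by one. The discrete Fr\'echet distance is
\[
\dF(x,y)=\min_{T}\max_{(i,j)\in T}\|x_i-y_j\|,
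\]
where $T$ ranges over the traversals. Throughout, a \emph{query} is a curve in $\RR^d$ with at most $\ell$ vertices.

\begin{definition}\label{def:red}
A curve $x'$ is an \emph{$(\ell,\alpha)$-reduction} of a curve $x$ if there is a $c>0$ such that
\begin{equation}\label{eq:red}
\dF(x,y)\le c\cdot\dF(x',y)\le\alpha\cdot\dF(x,y)\qquad\text{for every query } y.
\end{equation}
We call $\alpha$ the \emph{distortion}. Let $Z_d(\ell,\alpha)$ be the smallest number such that every curve in $\RR^d$ has an $(\ell,\alpha)$-reduction in $\RR^d$ of at most that complexity.
\end{definition}

The vertices of $x'$ need not be vertices of $x$. A one-vertex query that tends to infinity shows that $1\le c\le\alpha$. Hence an $(\ell,1+\eps)$-reduction preserves all distances up to a factor $1\pm\eps$. Conversely, the $1\pm\eps$ guarantee of \cite{DHPS25,DHPSY26} implies \eqref{eq:red} with $\alpha=(1+\eps)/(1-\eps)$.

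\subsection{Our Results}

Our main theorem shows that complexity reduction of time series has four regimes.

\begin{theorem}\label{thm:main}
For every fixed $\alpha$ in the following ranges, as $\ell\to\infty$,
\[
Z_1(\ell,\alpha)=
\begin{cases}
2^{2^{\Theta(\ell)}} & \text{if } 1<\alpha<4/3,\\
2^{\Theta(\ell\log\ell)} & \text{if } 4/3<\alpha<3/2,\\
2^{\Theta(\ell)} & \text{if } 3/2<\alpha<2,\\
\ell^{\Theta(1)} & \text{if } \alpha>2.
\end{cases}
\]
\end{theorem}

All lower bounds are unconditional. The first is witnessed by a time series with values in $\{0,1,2,3\}$ that has no reduction shorter than itself. It shows that the doubly exponential dependence on $\ell$ in \cite{DHPSY26} is unavoidable for every $\eps<1/7$.

For small distortion we also determine the dependence on the accuracy, in every ambient dimension. The reductions of \cite{DHPS25,DHPSY26} are for $d=1$.

\begin{theorem}\label{thm:dim}
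There are absolute constants $\eps_0>0$ and $\ell_0$ such that for all $d\ge1$, $\ell\ge\ell_0$ and $\eps\in(0,\eps_0]$,
\[
Z_d(\ell,1+\eps)=2^{(1/\eps)^{\Theta(d\ell)}}.
\]
The upper bound holds for all $\ell\ge 1$ and $\eps\in(0,\frac12]$, and it is attained by a subsequence of the input. For a time series of complexity $z$ this subsequence can be computed in time $O(z\log z)+(1/\eps)^{O(\ell)}z$.
\end{theorem}

The second exponential disappears if the reduction of a time series may leave the line. We identify $\RR$ isometrically with the diagonal of $(\RR^2,\|\cdot\|_\infty)$.

\begin{theorem}\label{thm:plane}
Let $\eps\in(0,\frac12]$. Given a time series $x$ of complexity $z$, one can compute in time $O(z\log z)+(1/\eps)^{O(\ell)}z$ a curve $\bar x$ in $(\RR^2,\|\cdot\|_\infty)$ with $(1/\eps)^{O(\ell)}$ vertices such that
\[
\dF(x,y)\le\dF(\bar x,y)\le(1+\eps)\,\dF(x,y)\qquad\text{for all } y\in\RR^\ell.
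\]
For $\ell\ge\ell_0$, this guarantee requires $(1/\eps)^{\Omega(\ell)}$ vertices in the worst case in every metric space that contains the line.
\end{theorem}

We leave open the behavior at $\alpha\in\{4/3,3/2,2\}$ and the location of the thresholds for $d\ge2$.

\subsection{Technical Overview}

\paragraph{Lower bounds.}
Because singly exponential data structures exist, counting cannot give a doubly exponential bound. We have to use that $x'$ is a curve. At a fixed radius, a query acts as a pattern, that is, as a sequence of sets through which a curve has to move. If the distortion is small, then $x'$ matches no pattern that $x$ does not match.

We take $x=(0,p_1,0,p_2,0,\dots)$, where the peaks $p_i$ list the successive values of a binary counter with $2^{\Omega(\ell)}$ bits. Every bit is labeled with its address. A pattern of length $\ell$ can read an address, skip to the same address in the next value of the counter, and so predict the next peak. We want to catch $x'$ at the first peak where it contradicts the prediction.

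The obstacle is that the available tests are one-sided. We can ask that the next peak be high, or that a stretch of unknown length be low, but we have no direct test that the next peak is low. Our solution is the test ``skip some low peaks, pass one arbitrary peak, then see a high peak''. It succeeds if the next peak is low and a high peak comes later. It fails if the next peak is high and is followed by a low one. So it suffices to encode the counter without adjacent high peaks.

\paragraph{Upper bounds.}
Let $\delta$ be the distance from $x$ to its nearest query. We cut $x$ at the breakpoints of optimal traversals with all queries in a net. This gives singly exponentially many pieces, each contained in an interval of length $2\delta$. Replacing each piece by the point (minimum, maximum) proves Theorem~\ref{thm:plane}. To stay on the line, we round each piece to $q$ values at cost $\delta/q$, and then shorten it without decreasing any distance. A piece with two values shrinks to length $O(\ell)$, and one with three values to length $2^{O(\ell\log\ell)}$.

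This explains the thresholds $1+1/q$ for $q=2,3$. Above $1+1/q$ we can work with $q$ values, and below it the lower bound can use $q+1$ values. Three values support a counter with $\Theta(\ell)$ digits written in unary, and four values support the binary counter. The polynomial regime has a separate, recursive construction.

\subsection{Further Related Work}

The upper bound in Theorem~\ref{thm:dim} is the pumping argument of \cite{DHPSY26}, applied to a net of queries in place of their profiles. Such nets come from \cite{DPS19,FFK23}, and they underlie the distance oracle of Filtser and Filtser \cite{FF20}, which has size $O(1/\eps)^{d\ell}\log(1/\eps)$. Remark~3 of \cite{DHPS25} observes that it is easy to prune a time series without losing a profile, and that the difficulty is to avoid creating new ones. Our lower bound shows that this difficulty is inherent.

Blank \cite{Bla26} gave a $2$-approximate oracle of size $O(\ell)$ for time series, and proved under the Orthogonal Vectors Hypothesis that factors below $2$ need essentially quadratic time, even for short queries. Her oracle stores a compressed curve and truncates its distances from below, so it is not a reduction in the sense of Definition~\ref{def:red}. Our rounding to $q$ values extends her rounding to two values, and our counting bound uses integer-valued gadgets similar to hers. Driemel and Psarros \cite{DP20} proved cell probe lower bounds for such oracles. For queries of unrestricted complexity, lower bounds on compression appear in \cite{MMR19}. The terminal embeddings of \cite{MRSS26} reduce the ambient dimension of curves and keep their complexity.

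Forcing a long word by forbidding local errors in a computation goes back to Meyer and Stockmeyer \cite{MS72}, and labeling cells with addresses is a standard device in exponential space lower bounds. Our patterns are special partially ordered automata. Kr\"otzsch, Masopust, and Thomazo \cite{KMT16} showed that the shortest word rejected by a partially ordered automaton can be exponentially long. There one may choose the alphabet and the transitions. Here the only tests are thresholds, and $x'$ may use any real values.

\section{Preliminaries}

We write $[q]=\{1,\dots,q\}$ and treat curves as words. A \emph{factor} or \emph{piece} is a contiguous subsequence. The \emph{width} of a time series is its maximum minus its minimum. The distance $\dF$ is defined over any metric space, satisfies the triangle inequality, and is unaffected by repeating a vertex. A traversal of $x$ and a query \emph{splits} $x$ into at most $\ell$ pieces: group the vertices of $x$ by the first query vertex to which they are matched.

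\begin{observation}\label{obs:concat}
Let $x=u_1\cdots u_K$ and $x'=u'_1\cdots u'_K$ be concatenations of curves in a metric space containing $\RR^d$, and let $\lambda>0$. If $\dF(u_i,y)\le\lambda\,\dF(u_i',y)$ for all $i$ and all queries $y$, then $\dF(x,y)\le\lambda\,\dF(x',y)$ for all queries $y$.
\end{observation}
\begin{proof}
An optimal traversal of $x'$ and $y$ restricts to a traversal of each $u'_i$ and a factor $y^i$ of $y$, which is again a query. Consecutive factors are adjacent or overlap in one vertex. Hence optimal traversals of the pairs $(u_i,y^i)$ concatenate to a traversal of $x$ and $y$.
\end{proof}

The \emph{simplification error} $\delta=\delta(x)$ is the minimum of $\dF(x,y)$ over all queries, and $\tilde x$ denotes a query that attains it. Equivalently, $\delta$ is the smallest $r$ such that $x$ can be cut into at most $\ell$ pieces, each inside a ball of radius $r$. For a time series of complexity $z$, the query $\tilde x$ can be computed in time $O(z\log z)$ \cite[Lemma~13]{Bla26}. If $\delta=0$, then removing consecutive repetitions leaves at most $\ell$ vertices, so in all upper bounds we assume $\delta>0$.

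\begin{lemma}\label{lem:net}
For every curve $x$ in $\RR^d$ and $\eta\in(0,\frac12]$ there is a set $Q\ni\tilde x$ of $(1/\eta)^{O(d\ell)}$ queries with the following property. Let $x'$ be a curve in a metric space containing $\RR^d$, with $\dF(x',y)=\dF(x,y)$ for all $y\in Q$. Then $|\dF(x',y)-\dF(x,y)|\le4\eta\,\dF(x,y)$ for all queries $y$.
\end{lemma}
\begin{proof}
For each vertex $\tilde x_i$ let $W_i$ be a set of at most $(3/\eta^2)^d$ points that is $\eta\delta$-covering for the ball of radius $\delta/\eta$ around $\tilde x_i$. Let $Q$ consist of $\tilde x$ and of all curves in $W_{i_1}\times\dots\times W_{i_\ell}$ with $i_1\le\dots\le i_\ell$. There are at most $4^\ell$ such index sequences.

Let $y$ be a query, padded to exactly $\ell$ vertices. If $\dF(\tilde x,y)\le\delta/\eta$, then $y$ is within distance $\eta\delta$ of a member of $Q$. The error is then at most $2\eta\delta\le2\eta\,\dF(x,y)$. Otherwise $\dF(x,y)\ge\delta/\eta-\delta\ge\delta/(2\eta)$, and the error is at most $\dF(x,x')\le\dF(x,\tilde x)+\dF(\tilde x,x')=2\delta$.
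\end{proof}

\section{Rigid Words}\label{sec:rigid}

This section contains the combinatorial part of the lower bounds. Let $F$ be a finite set of \emph{features}. A \emph{letter} is a subset of $F$. An \emph{expression} is a possibly empty sequence of \emph{atoms} of four kinds:
\begin{center}
\begin{tabular}{ll}
$\one$ & matches any single letter,\\
$[f]$ & matches a single letter that contains $f$,\\
$\any$ & matches any word, possibly empty,\\
$\no f$ & matches any word, possibly empty, in which no letter contains $f$.
\end{tabular}
\end{center}
An expression \emph{accepts} a word if the word is a concatenation of words matched by its atoms, in order. Its \emph{size} is the number of atoms.

For time series we will take $F=\{2,\dots,q\}$ and identify $h\in[q]$ with the letter $\{2,\dots,h\}$. Then $1$ is the empty letter and $[f]$ means ``at least $f$''. For a word $v$ over $[q]$, let $v^{\uparrow}$ be the expression obtained by replacing each $1$ by $\one$ and each $h\ge2$ by the atom $[h]$. Among words over $[q]$, it accepts those of length $|v|$ that dominate $v$ entrywise.

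\begin{definition}
A word $p$ is \emph{$m$-rigid} if, for every word $p'$ that does not have $p$ as a prefix, some expression of size at most $m$ accepts $p'$ and rejects $p$.
\end{definition}

\subsection{Predictors}

A word is \emph{sparse} if no two consecutive letters are both nonempty. Let $u$ be a proper prefix of $p$, followed in $p$ by the letter $a$. A \emph{predictor} for $u$ is an expression $C$ that accepts $u$, such that every prefix of $p$ accepted by $C$ is followed in $p$ by $a$. In particular, $C$ rejects $p$ itself.

\begin{lemma}\label{lem:predict}
If $p$ is sparse and every proper prefix of $p$ has a predictor of size at most $m$, then $p$ is $(m+4)$-rigid.
\end{lemma}
\begin{proof}
Suppose $p$ is not a prefix of $p'$. Write $p'=uv$, where $u$ is the longest common prefix of the two words. Let $a$ follow $u$ in $p$, and let $C$ be a predictor for $u$. If $v$ is empty, then $C$ accepts $p'$ and rejects $p$. Otherwise $v$ starts with a letter $a'\ne a$. If there is a feature $f\in a'\setminus a$, then $C\,[f]\,\any$ accepts $p'$ and rejects $p$.

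In the remaining case there is a feature $f\in a\setminus a'$. If no letter of $v$ contains $f$, then $C\,\no f$ accepts $p'$ and rejects $p$. Otherwise the first letter of $v$ that contains $f$ has a position $i\ge2$, and
\[
E=C\;\no f\;\one\;[f]\;\any
\]
accepts $p'$, with $\no f$ matching the first $i-2$ letters of $v$. Suppose $E$ accepts $p$. The prefix matched by $C$ is followed by $a$, and $f\in a$. So $\no f$ matches the empty word, $\one$ matches $a$, and the next letter also contains $f$. This contradicts sparsity.
\end{proof}

\subsection{A Binary Counter}

Let $\Gamma$ be a set of \emph{symbols} consisting of $b\ge2$ digits and two further symbols $\mathbf 0,\mathbf 1$, called bits. Let $\#$ be a symbol outside $\Gamma$. A \emph{code} of length $L$ assigns to every $\gamma\in\Gamma\cup\{\#\}$ a word $\kappa(\gamma)$ of $L$ letters, and an expression $\hat\gamma$ of $L$ single-letter atoms that accepts $\kappa(\gamma)$, subject to three conditions.
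\begin{enumerate}
\item[(C1)] Every concatenation of codewords is sparse.
\item[(C2)] If $\hat\gamma$ accepts a factor of $\kappa(\gamma_1)\cdots\kappa(\gamma_k)$, then this factor is one of the blocks $\kappa(\gamma_i)$, and $\gamma_i=\gamma$.
\item[(C3)] Some feature $g$ occurs in $\kappa(\#)$ and in no other codeword.
\end{enumerate}

\begin{lemma}\label{lem:binary}
For every code of length $L$ with $b$ digits and every $s\ge1$, there is a $((4s+5)L+6)$-rigid concatenation of at least $2^{b^s}$ codewords.
\end{lemma}
\begin{proof}
Let $n=b^s$. For $0\le i<n$, let the \emph{address} $\addr i$ be $i$ written with $s$ digits. Let $\beta_{t,i}\in\{\mathbf0,\mathbf1\}$ be bit $i$ of the integer $t$, where bit $0$ is least significant. Define \emph{cells}, \emph{rows}, and the word $M$ by
\[
D_{t,i}=\addr i\,\beta_{t,i},\qquad R_t=D_{t,0}\cdots D_{t,n-1},\qquad M=R_0\,\#\,R_1\,\#\cdots\#\,R_{2^{n-1}}.
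\]
Then $|M|\ge2^n$. Any $s$ consecutive digits in $M$ form the address of a cell. The last cell of $M$, namely $\addr{n-1}\mathbf1$, occurs nowhere else.

We first construct predictors for $M$. They are written with symbols, which match themselves, with $\any$, and with $\Gamma^*$, which matches any word without $\#$. Let $u$ be a proper prefix of $M$, followed by $\gamma$.

\emph{Case 1: $\gamma$ is a digit or $\#$.} If $u$ contains no complete cell, take $C=u$. Otherwise take $C=\any\,v$, where $v$ is the suffix of $u$ that begins with its last complete cell. Every occurrence of $v$ begins with an equal cell, which is not the last cell of $M$. The symbols between such a cell and the next bit are determined by its address. Hence the occurrence is followed by $\gamma$.

\emph{Case 2: $\gamma$ is the bit of $D_{t,i}$.} Take
\[
C=\begin{cases}
\Gamma^*\,\addr i & \text{if } t=0,\\
\any\;D_{t-1,0}\;\Gamma^*\,\#\,\addr0 & \text{if } t\ge1,\ i=0,\\
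\any\;D_{t-1,i-1}\,D_{t-1,i}\;\Gamma^*\,\#\,\Gamma^*\;D_{t,i-1}\,\addr i & \text{if } t\ge1,\ i\ge1.
\end{cases}
\]
The first expression accepts no prefix other than $u$. A prefix accepted by one of the other two ends just before bit $i$ of some row $t'\ge1$. Exactly one $\#$ is crossed after the first named cell, so the named cells of rows $t-1$ and $t$ equal the corresponding cells of rows $t'-1$ and $t'$. An increment always flips bit $0$, and it flips bit $i\ge1$ exactly if it changes bit $i-1$ from $\mathbf1$ to $\mathbf0$. Therefore $\beta_{t',i}=\beta_{t,i}$.

Now let $p=\kappa(M)$, which is sparse by (C1). Obtain $\hat C$ from $C$ by replacing every symbol $\gamma$ by $\hat\gamma$, and $\Gamma^*$ by $\no g$. Every starred atom of $C$ is followed by a symbol, and it either comes first or is preceded by a symbol. By (C2), it can therefore match only a sequence of whole codewords of $p$. Together with (C3), this shows that the prefixes of $p$ accepted by $\hat C$ are exactly the images of the prefixes of $M$ accepted by $C$. All of them are followed by $\kappa(\gamma)$. So $\hat C\,\one^j$ is a predictor for the prefix of $p$ of length $L|u|+j$, for $0\le j<L$.

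Each $C$ has at most $4s+4$ symbols and three starred atoms. The predictors thus have size at most $(4s+5)L+2$, and Lemma~\ref{lem:predict} applies.
\end{proof}

\begin{lemma}\label{lem:code}
For every $q\ge3$ there is a code over $[q]$ of length $17$ with $(q-1)^2-2$ digits.
\end{lemma}
\begin{proof}
Identify $\Gamma$ with $[q-1]^2$. Let $\hat\gamma=\kappa(\gamma)^\uparrow$, where
\begin{align*}
\kappa(a,a')&=(2,1,2,\;1,1,a,\;1,1,q-a,\;1,1,a',\;1,1,q-a',\;1,1),\\
\kappa(\#)&=(2,1,q,\;1,\dots,1).
\end{align*}
Letters greater than $1$ occur only in positions $1,3,6,9,12,15$ of a codeword, which gives (C1). In a concatenation, two such letters are at distance two only in positions $1$ and $3$ of a codeword. So a factor accepted by $\hat\gamma$ is a block of the concatenation. No codeword dominates another one, because $a+(q-a)=q>2$. This gives (C2). Condition (C3) holds with $g=q$.
\end{proof}

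\subsection{A Counter with Two Letters}

With two letters we have no separator that would let an expression skip a long row. An expression can still count its way through a short row, and writing the digits in unary lets each of them take many values.

\begin{lemma}\label{lem:unary}
For every integer $B\ge2$ there is an $O(B)$-rigid word over $\{1,2\}$ of length at least $B^{B}$.
\end{lemma}
\begin{proof}
For $t=0,1,\dots,B^{B-1}$, list the $B$ digits of $t$ in base $B$, least significant first, and put a flag on the last digit of each $t$. This gives a word $M=M_1M_2\cdots$ of length at least $B^B$ over $2B$ symbols.

For $B<k\le|M|$, the symbols $M_{k-B}$, $M_{k-B+1}$ and $M_k$ determine whether $M_{k+1}$ exists and what it is. Indeed, $M_k$ is the last symbol exactly if it is a flagged $1$. Otherwise $M_{k+1}$ equals $M_{k-B+1}$, except that its digit is increased by one modulo $B$ in two cases: if $M_k$ is flagged, or if $M_{k-B}$ has digit $B-1$ and $M_k$ has digit $0$.

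Assign distinct integers $j(\gamma)\in\{2B,\dots,4B-1\}$ to the symbols. Encode $\gamma$ by the \emph{block} $\kappa(\gamma)=1^{j(\gamma)}\,2$, and let $p=2\,\kappa(M_1)\,\kappa(M_2)\cdots$. This word is sparse. Put $S=\no2\,[2]$ and $\hat\gamma=\one^{j(\gamma)}\,[2]$. Directly after a letter $2$ of $p$, the expression $S$ can match only the next block. The same holds for $\hat\gamma$, because two blocks have total length at least $4B+2$, and it matches exactly if that block is $\kappa(\gamma)$. For $0\le k<|M|$ let
\[
C_k=\begin{cases}
[2]\,S^k & \text{if } k\le B,\\
\any\;[2]\;\hat M_{k-B}\,\hat M_{k-B+1}\;S^{B-2}\;\hat M_k & \text{if } k>B.
\end{cases}
\]
Then $C_k$ accepts $2\,\kappa(M_1)\cdots\kappa(M_k)$, and every prefix of $p$ that it accepts is followed by $\kappa(M_{k+1})$. So the expressions $C_k\,\one^j$ with $0\le j\le j(M_{k+1})$ are predictors for all nonempty proper prefixes. The empty expression is a predictor for the empty prefix. All sizes are $O(B)$, and Lemma~\ref{lem:predict} applies.
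\end{proof}

\section{Lower Bounds}\label{sec:lower}

\subsection{Structural Lemmas}

We now read a word off an arbitrary curve. Fix a set $V$ of points, a subset $N\subseteq V$, and subsets $H_f\subseteq N$ for $f\in F$. Let $G=V\setminus N$. A curve with vertices in $V$ is \emph{grounded} if it begins and ends in $G$. The \emph{peak word} $\pi(w)$ of a grounded curve $w$ has one letter for each maximal run of consecutive vertices in $N$. This letter is the set of all $f$ for which the run meets $H_f$.

Let $\mathcal A$ consist of the sets $V$, $G$, $N$, $H_f$ and $V\setminus H_f$. A \emph{pattern} is a sequence $(A_1,\dots,A_k)$ of sets from $\mathcal A$. A curve $w$ \emph{matches} it if some traversal satisfies $w_i\in A_j$ for all its pairs $(i,j)$.

\begin{lemma}\label{lem:pattern}
For every expression $E$ of size $m$ there is a pattern of length at most $4m+1$ that a grounded curve $w$ matches if and only if $E$ accepts $\pi(w)$.
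\end{lemma}
\begin{proof}
For $m=0$ take $(G)$. Otherwise translate the atoms by
\[
\tau(\one)=N,\qquad\tau([f])=N,H_f,N,\qquad\tau(\any)=V,\qquad\tau(\no f)=V\setminus H_f,
\]
and map $E=e_1\cdots e_m$ to $(G,\tau(e_1),G,\dots,G,\tau(e_m),G)$.

Let $m=1$. Since $H_f\subseteq N$, the curve matches $(G,N,H_f,N,G)$ exactly if it has a single run in $N$ and this run meets $H_f$. Since $G\subseteq V\setminus H_f$, it matches $(G,V\setminus H_f,G)$ exactly if it avoids $H_f$. The other two atoms are analogous.

In general, $w$ matches the pattern exactly if there are indices $1=i_0\le\dots\le i_m=|w|$ of vertices in $G$ such that each factor $(w_{i_{k-1}},\dots,w_{i_k})$ matches $(G,\tau(e_k),G)$. The peak words of these factors concatenate to $\pi(w)$, and every factorization of $\pi(w)$ into $m$ possibly empty words arises in this way. So the claim follows from the case $m=1$.
\end{proof}

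\begin{lemma}\label{lem:transfer}
Let $x$ be a grounded curve with an $m$-rigid peak word of length $n$, and let $\ell\ge4m+1\ge5$. Let $x'$ have its vertices in $V$ and satisfy $\dF(x,y)\le c\,\dF(x',y)$ for all queries $y$. Suppose there are a number $t$ and points $y_A$, for $A\in\mathcal A$, such that
\begin{enumerate}
\item[(a)] every point of $A$ is within distance $t$ of $y_A$, and
\item[(b)] every vertex of $x$ outside $A$ is at distance more than $ct$ from $y_A$.
\end{enumerate}
Then $x'$ has at least $2n+1$ vertices.
\end{lemma}
\begin{proof}
Suppose $x'$ matches a pattern $(A_1,\dots,A_k)$ with $k\le\ell$, and let $y=(y_{A_1},\dots,y_{A_k})$. By (a) we have $\dF(x',y)\le t$, and hence $\dF(x,y)\le ct$. By (b), $x$ matches the same pattern.

The curve $x$ matches neither $(N,V)$ nor $(V,N)$, so $x'$ is grounded. By Lemma~\ref{lem:pattern}, every expression of size at most $m$ that accepts $\pi(x')$ also accepts $\pi(x)$. By rigidity, $\pi(x)$ is a prefix of $\pi(x')$. So $x'$ has at least $n$ vertices in $N$ and at least $n+1$ in $G$.
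\end{proof}

\subsection{Time Series}

For a word $p=p_1\cdots p_n$ over $[q]$, let $x(p)=(0,p_1,0,p_2,\dots,0,p_n,0)$.

\begin{proposition}\label{prop:line}
Let $q\ge2$ and $\alpha<1+1/q$. Let $p$ be an $m$-rigid word over $[q]$, and let $\ell\ge4m+1\ge5$. Then no $(\ell,\alpha)$-reduction of $x(p)$ is shorter than $x(p)$.
\end{proposition}
\begin{proof}
Let $x'$ be a reduction of $x=x(p)$ with scale $c$. Put $r=q/2$ and $t=\alpha r/c$. Then $t\ge r$ because $c\le\alpha$, and $ct=\alpha r<r+\frac12$. The one-vertex query $(r)$ has distance at most $r$ from $x$, and therefore at most $t$ from $x'$. So both curves lie in $V=[r-t,r+t]$. Let $N=V\cap[\frac12,\infty)$ and $H_f=V\cap[f-\frac12,\infty)$ for $2\le f\le q$. Then $\pi(x)=p$.

Put $y_V=r$. Every other set in $\mathcal A$ is $V\cap[\theta,\infty)$ or $V\cap(-\infty,\theta)$ for a half-integer $\theta\in(0,q)$. In the first case let $y_A=\theta+r$. A point $v\in A$ satisfies $y_A-v\le r\le t$ and $v-y_A\le t-\theta\le t$. A vertex of $x$ outside $A$ is at most $\theta-\frac12$, so its distance from $y_A$ is at least $r+\frac12>ct$. In the second case let $y_A=\theta-r$, which is symmetric under $v\mapsto q-v$. Lemma~\ref{lem:transfer} now applies.
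\end{proof}

For $q\ge3$, Lemmas~\ref{lem:binary} and~\ref{lem:code} give a $(68s+91)$-rigid word over $[q]$. With $b=(q-1)^2-2$ we conclude that
\begin{equation}\label{eq:double}
Z_1(\ell,\alpha)\ge2^{b^s}\qquad\text{whenever } \alpha<1+1/q,\ s\ge1 \text{ and } \ell\ge272s+365.
\end{equation}

\begin{remark*}
For $q=3$ and a $1\pm\eps$ guarantee with $\eps<1/7$, we may take $c=1/(1-\eps)$, and the proof uses only queries over the seven values $-1,0,1,\frac32,2,3,4$. After padding, there are at most $7^\ell$ of them. Hence preserving the distances to $n$ \emph{given} queries can require $2^{n^{\Omega(1)}}$ vertices. For comparison, the Johnson--Lindenstrauss lemma needs $O(\log n)$ coordinates for $n$ points.
\end{remark*}

\subsection{Higher Ambient Dimension}

\begin{proposition}\label{prop:space}
There is an absolute constant $\eps_0>0$ such that for $d\ge2$, $\eps\le\eps_0$, $s\ge1$ and $\ell\ge32s+65$ we have $\log_2Z_d(\ell,1+\eps)\ge\eps^{-ds/10}$.
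\end{proposition}
\begin{proof}
Let $\alpha=1+\eps$ and $\theta=3\sqrt\eps$. We may assume $\theta\le1/50$. Take a maximal $3\sqrt\theta$-separated set of points $\xi$ in the ball of radius $1/3$ around the origin of $\RR^{d-1}$. By comparing volumes, it has at least $(9\sqrt\theta)^{-(d-1)}$ points. For small enough $\eps_0$ its size is therefore $b+3$ with $b\ge\eps^{-d/10}>1$. Index the unit vectors $(\sqrt{1-\|\xi\|^2},\xi)$ by the $b+3$ symbols $\gamma\in\Gamma\cup\{\#\}$, and call them $v_\gamma$. If $e$ is the first standard basis vector, then
\[
\langle v_\gamma,e\rangle\ge0.9\qquad\text{and}\qquad\langle v_\gamma,v_{\gamma'}\rangle\le1-4\theta\quad\text{for }\gamma\ne\gamma'.
\]

Use the symbols as features. Then $\kappa(\gamma)=(\{\gamma\},\emptyset)$ and $\hat\gamma=[\gamma]\,\one$ form a code of length $2$. Lemma~\ref{lem:binary} gives an $(8s+16)$-rigid word $p$ of length at least $2^{b^s}$. Obtain $x$ from $p$ by replacing $\{\gamma\}$ with $v_\gamma$ and $\emptyset$ with $\frac34e$, and by placing the origin at both ends and between any two letters.

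Let $x'$ be an $(\ell,\alpha)$-reduction of $x$ with scale $c\in[1,\alpha]$. The query $(0)$ shows that $x'$ lies in the ball $V$ of radius $\alpha$ around the origin. Define
\[
N=\{v\in V:\langle v,e\rangle\ge\tfrac12\},\qquad H_\gamma=\{v\in V:\langle v,v_\gamma\rangle\ge1-2\theta\}.
\]
A point $v\in H_\gamma$ satisfies $\|v-v_\gamma\|^2\le\alpha^2-1+4\theta\le1/9$, so $H_\gamma\subseteq N$. Moreover $\pi(x)=p$, and every vertex of $x$ has distance at least $2\theta$ from each hyperplane in these definitions.

Put $R=4/\theta$, $t=R+\theta$ and $y_V=0$. Every other $A\in\mathcal A$ is the intersection of $V$ with a halfspace $\langle v,u\rangle\ge\tau$ or $\langle v,u\rangle>\tau$, where $\|u\|=1$ and $|\tau|\le1$. Let $y_A=(R+\tau)u$. For $v\in V$, the number $h=R+\tau-\langle v,u\rangle$ is at least $R/2$, and
\[
h\le\|v-y_A\|\le\sqrt{h^2+4}\le h+2/h\le h+\theta.
\]
For $v\in A$ we have $h\le R$, which gives (a). For a vertex of $x$ outside $A$ we have $h\ge R+2\theta=t+\theta$. Since $\eps t=\frac{\theta^2}{9}(\frac4\theta+\theta)<\theta$, this exceeds $\alpha t\ge ct$, which gives (b). By Lemma~\ref{lem:transfer}, $x'$ has at least $2^{b^s}$ vertices.
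\end{proof}

\subsection{Arbitrary Ambient Spaces}

\begin{proposition}\label{prop:count}
Let $q\ge2$, $\alpha<1+2/q$, $s\ge1$ and $\ell\ge8s+17$. There is a time series $x$ such that every curve $x'$ satisfying \eqref{eq:red}, in any metric space that contains the line, has at least $q^s/(2q+1)$ vertices.
\end{proposition}
\begin{proof}
Let $W$ be the set of the $q^s$ words $(a_1,q+1-a_1,\dots,a_s,q+1-a_s)$ with $a_i\in[q]$. None of them dominates another. For $S\subseteq W$, let $p_S$ be a concatenation of the blocks $2\,v\,2\,1^{2s+1}$ with $v\in S$. Two letters greater than $1$ at distance $2s+1$ in $p_S$ must be the two letters $2$ that enclose some $v$. Hence the expression $\any\,[2]\,v^\uparrow\,[2]\,\any$ accepts $p_S$ exactly if $v\in S$.

Apply Lemma~\ref{lem:pattern} with $V=\{0,\dots,q\}$, $N=\{1,\dots,q\}$ and $H_f=\{f,\dots,q\}$. This gives a pattern of length at most $8s+17$. With $r=q/2$, replace each set $\{h,\dots,q\}$ by the point $h+r$, and each set $\{0,\dots,h\}$ by $h-r$. Members of a set are within $r$ of its point, and the other elements of $V$ are at distance at least $r+1$. We obtain a query $y^v$ such that $\dF(x(p_S),y^v)$ is at most $r$ if $v\in S$, and at least $r+1>\alpha r$ otherwise. All these queries have their vertices in a fixed set $P$ of $2q+1$ points.

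If $x'$ satisfies \eqref{eq:red} for $x(p_S)$, then $v\in S$ exactly if $\dF(x',y^v)\le\alpha r/c$. So $S$ can be recovered if we know, for each vertex of $x'$, which points of $P$ are within distance $\alpha r/c$. Suppose every $S$ admits an $x'$ with at most $z'$ vertices, and pad them to exactly $z'$. Then $2^{(2q+1)z'}\ge2^{q^s}$.
\end{proof}

\section{Upper Bounds}\label{sec:upper}

Throughout this section $\eps\in(0,\frac12]$.

\subsection{Distortion $1+\eps$}

Let $Q$ be the set from Lemma~\ref{lem:net} with $\eta=\eps/12$. The \emph{state} of a curve $u$ records the sign of $\dF(u,(y_1,\dots,y_j))-\dF(x,y)$ for every $y\in Q$ and $1\le j\le|y|$. There are at most $3^{\ell|Q|}$ states.

\begin{algorithm}[ht]
\caption{Prune}\label{alg:prune}
\DontPrintSemicolon
\KwIn{a curve $x=(x_1,\dots,x_z)$ and the set $Q$}
compute the state $\sigma_i$ of $(x_1,\dots,x_i)$ for all $i\in[z]$\;
let $x'$ be empty and $i\gets1$\;
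\While{$i\le z$}{
append $x_i$ to $x'$\;
$i\gets1+\max\{k:\sigma_k=\sigma_i\}$\;
}
\Return $x'$
\end{algorithm}

\begin{proposition}\label{prop:prune}
Algorithm~\ref{alg:prune} returns an $(\ell,1+\eps)$-reduction of complexity $2^{(1/\eps)^{O(d\ell)}}$. For $d=1$ the total running time is $O(z\log z)+(1/\eps)^{O(\ell)}z$.
\end{proposition}
\begin{proof}
Write $y^{j}=(y_1,\dots,y_j)$. For a curve $u$ and a point $a$,
\[
\dF(ua,y^j)=\max\Big\{\|a-y_j\|,\ \min\big\{\dF(u,y^j),\,\dF(u,y^{j-1}),\,\dF(ua,y^{j-1})\big\}\Big\},
\]
where terms with $y^0$ are omitted. The sign of the difference to $\dF(x,y)$ is a monotone function, so it commutes with minima and maxima. Hence the state of $ua$ depends only on $a$ and the state of $u$. By induction, $x'$ has state $\sigma_i$ just after $x_i$ is appended. These states are pairwise distinct, which bounds the complexity. The last of them is $\sigma_z$, so $\dF(x',y)=\dF(x,y)$ for all $y\in Q$. By Lemma~\ref{lem:net} the distortion is at most $(1+\eps/3)/(1-\eps/3)\le1+\eps$.

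For $d=1$ we compute $\tilde x$ in time $O(z\log z)$ and build $Q$ from a grid. Computing the states and grouping equal ones by radix sort takes time $O(\ell|Q|z)$.
\end{proof}

\subsection{Envelopes}

From now on $d=1$. Let $x=u_1\cdots u_K$ be cut into pieces. The \emph{envelope} $\bar x$ is the curve in $(\RR^2,\|\cdot\|_\infty)$ with vertices $(\min u_i,\max u_i)$. A \emph{filling} is a concatenation $u_1'\cdots u'_K$, where $u'_i$ is any time series with values in $[\min u_i,\max u_i]$. In particular, $x$ is a filling.

\begin{lemma}\label{lem:envelope}
In time $O(z\log z)+(1/\eps)^{O(\ell)}z$ one can cut $x$ into $(1/\eps)^{O(\ell)}$ pieces of width at most $2\delta$ such that, for every filling $x'$ and every query $y$,
\[
\delta\le\dF(x',y)\le\dF(\bar x,y)\le(1+\eps)\,\dF(x,y).
\]
\end{lemma}
\begin{proof}
Let $Q$ be the set from Lemma~\ref{lem:net} with $\eta=\eps/4$. We mark two kinds of vertices. First, for every $y\in Q$ fix an optimal traversal with $x$, and mark the first and the last vertex matched to each $y_j$. Second, cut $x$ greedily from left to right into maximal segments of width less than $2\delta$. By the definition of $\delta$ there are more than $\ell$ segments. For each $j\in[\ell]$, mark the first vertex of segment $j+1$, and a vertex of segment $j$ at distance at least $2\delta$ from it. The pieces are the single marked vertices and the maximal runs of unmarked vertices. There are $O(\ell|Q|)$ of them, and the time bound is as in Proposition~\ref{prop:prune}.

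Every filling contains the marked vertices in their original order. Cutting it into parts of width less than $2\delta$ requires a separate cut inside each of the $\ell$ pairs marked in the second step, and so yields more than $\ell$ parts. This proves the first inequality.

The distance from $(\min u_i,\max u_i)$ to $(t,t)$ is the maximum of $|v-t|$ over $v\in[\min u_i,\max u_i]$. So the second inequality follows from Observation~\ref{obs:concat}.

For $y\in Q$, the fixed traversal matches each unmarked run to a single vertex of $y$ and to no other. Contracting the runs gives a traversal of $\bar x$ and $y$ of the same cost. Together with the second inequality for $x'=x$, this yields $\dF(\bar x,y)=\dF(x,y)$. Lemma~\ref{lem:net} gives the third inequality. The bound on the width follows from the case $y=\tilde x$.
\end{proof}

\subsection{Distortion above $4/3$ and above $3/2$}

Write $u'\succeq u$ if $\dF(u',y)\ge\dF(u,y)$ for all queries $y$. This relation is transitive, and it is compatible with concatenation by Observation~\ref{obs:concat}.

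\begin{lemma}\label{lem:few}
Let $u$ be a time series with at most $q\in\{2,3\}$ distinct values. Then $u$ has a subsequence $u'\succeq u$ of length at most $\lambda_q$, where $\lambda_2=\ell+2$ and $\lambda_3=\ell(\ell+2)+3(6\ell+13)^\ell$.
\end{lemma}
\begin{proof}
We begin with a claim. Let $v$ have $k$ distinct values and let $v'$ be a prefix of $v$. Suppose that $v'$ and $v$ have a common nonempty suffix that cannot be cut into at most $\ell$ pieces with fewer than $k$ distinct values each. Then $v'\succeq v$.

To see this, take a traversal of $v'$ and a query $y$, of cost $r$. It splits the common suffix into at most $\ell$ pieces, so one piece contains all $k$ values. Hence the traversal has a pair $(i,j)$ such that position $i$ lies in the suffix and $y_j$ is within $r$ of every value of $v$. Let $\Delta=|v|-|v'|$. Follow the traversal up to $(i,j)$, continue with $(i+1,j),\dots,(i+\Delta,j)$, and follow the rest with the first index shifted by $\Delta$. This is a traversal of $v$ and $y$ of cost at most $r$.

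Now let $u'$ be a shortest subsequence of $u$ with $u'\succeq u$. No factor $v$ of $u'$ has a nonempty proper prefix $v'\succeq v$. By the claim for $k=1$, neighboring vertices of $u'$ differ. So a factor with two values alternates. It cannot have length $\ell+3$, since its prefix of length $\ell+1$ would also be a suffix and the claim for $k=2$ would apply. Thus every factor with at most two values has length at most $\ell+2$. This settles $q=2$.

For $q=3$, consider a prefix of $u'$ that is longer than $\ell(\ell+2)$. Its \emph{tail} is its shortest nonempty suffix that cannot be cut into at most $\ell$ pieces with at most two values each. A tail consists of one vertex followed by at most $\ell$ alternating words of length at most $\ell+2$. There are at most $6(\ell+2)$ such words, and hence at most $3(6\ell+13)^\ell$ tails. By the claim for $k=3$, distinct prefixes have distinct tails.
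\end{proof}

\begin{proposition}\label{prop:middle}
For $q\in\{2,3\}$ we have $Z_1\big(\ell,(1+1/q)(1+\eps)\big)\le(1/\eps)^{O(\ell)}\lambda_q$.
\end{proposition}
\begin{proof}
Cut $x$ as in Lemma~\ref{lem:envelope}. Divide the range of each piece into $q$ intervals of equal length, and move each vertex to the midpoint of its interval. The result $x''$ satisfies $\dF(x,x'')\le\delta/q$. Shorten each of its pieces by Lemma~\ref{lem:few}. This gives a filling $x'\succeq x''$ of the claimed complexity. By Lemma~\ref{lem:envelope}, every query $y$ satisfies
\[
\dF(x,y)\le\dF(x',y)+\frac\delta q\le\Big(1+\frac1q\Big)\dF(x',y)\le\Big(1+\frac1q\Big)(1+\eps)\,\dF(x,y).\qedhere
\]
\end{proof}

\subsection{Distortion above $2$}

A time series $w$ with minimum $a$ and maximum $b>a$ is a \emph{saw} if it begins and ends with $a$ and contains $w^\circ=(ab)^\ell a$ as a subsequence.

\begin{lemma}\label{lem:saw}
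Every saw $w$ and query $y$ satisfy $\dF(w^\circ,y)\le\dF(w,y)\le2\,\dF(w^\circ,y)$.
\end{lemma}
\begin{proof}
Let $y=(y_1,\dots,y_m)$ and $r=\dF(w,y)$. We show that
\begin{equation}\label{eq:saw}
(b-a)/2\le r\qquad\text{and}\qquad\dF\big((ab)^Ka,y\big)\le r\quad\text{for all }K\ge\ell.
\end{equation}
An optimal traversal splits $w$ into at most $\ell$ pieces, and one of them contains both $a$ and $b$. So some $y_{j^*}$ is within $r$ of both, and $(b-a)/2\le r$. Every $y_j$ is within $r$ of a point of $[a,b]$, and therefore within $r$ of some $e_j\in\{a,b\}$. We may choose $e_1=e_m=a$. Up to repetitions, $(e_1,\dots,e_m)$ equals $(ab)^ka$ for some $k<\ell$. Insert $2(K-k)$ alternating vertices after $e_{j^*}$, ending with the value $e_{j^*}$, and match them to $y_{j^*}$. This proves \eqref{eq:saw}, and the case $K=\ell$ is the first inequality of the lemma.

Moving every vertex of $w$ to the nearer of $a$ and $b$ gives $(ab)^Ka$, up to repetitions, for some $K\ge\ell$. Applying \eqref{eq:saw} to the saw $w^\circ$ yields
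\[
\dF(w,y)\le\dF\big((ab)^Ka,y\big)+(b-a)/2\le2\,\dF(w^\circ,y).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:decompose}
A time series with at most $\sigma$ distinct values is a concatenation of at most $(2\ell+1)^{\sigma-1}$ saws and constant series.
\end{lemma}
\begin{proof}
We use induction on $\sigma$. A constant series needs no cut, so let $a<b$ be the extreme values. If $(ab)^\ell a$ is a subsequence, then the factor from the first $a$ to the last $a$ is a saw, and the at most two remaining factors avoid $a$. This gives at most $1+2(2\ell+1)^{\sigma-2}$ parts. Otherwise the subsequence of all occurrences of $a$ and $b$ has at most $2\ell+1$ runs of equal values. Cutting between the runs gives at most $2\ell+1$ factors, each of which avoids $a$ or $b$. Apply the induction hypothesis to them.
\end{proof}

\begin{proposition}\label{prop:poly}
We have $Z_1\big(\ell,2(1+\eps)\big)\le\ell\,(2\ell+1)^{6/\eps+2}$.
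\end{proposition}
\begin{proof}
Cut $x$ into at most $\ell$ pieces of width at most $2\delta$. As in \cite{DHPS25}, round every vertex up to a multiple of $\eps\delta/3$. This changes the distance to every query by a factor of at most $1\pm\eps/3$, and it leaves at most $6/\eps+2$ distinct values in each piece. Decompose the pieces by Lemma~\ref{lem:decompose}. Replace every saw $w$ by $w^\circ$, which has $2\ell+1$ vertices, and every constant series by one vertex. By Lemma~\ref{lem:saw} and Observation~\ref{obs:concat}, this multiplies every distance by a factor in $[\frac12,1]$. The total distortion is at most $2(1+\eps/3)/(1-\eps/3)\le2(1+\eps)$.
\end{proof}

\section{Proofs of the Main Theorems}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For the upper bounds, choose $\eps$ small enough in terms of $\alpha$. They are given, in order, by Proposition~\ref{prop:prune}, Proposition~\ref{prop:middle} with $q=3$, Proposition~\ref{prop:middle} with $q=2$, and Proposition~\ref{prop:poly}.

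For $\alpha<4/3$ the lower bound is \eqref{eq:double} with $q=3$ and $b=2$. For $\alpha<3/2$, apply Proposition~\ref{prop:line} with $q=2$ to the word of Lemma~\ref{lem:unary} with $B=\Theta(\ell)$. For $\alpha<2$, use Proposition~\ref{prop:count} with $q=2$. Finally, $x=(1,\dots,\ell)$ is itself a query, so every reduction of $x$ has distance $0$ from it. Hence $Z_1(\ell,\alpha)\ge\ell$ for all $\alpha$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dim}]
The upper bound and the running time are Proposition~\ref{prop:prune}. For $d\ge2$ the lower bound is Proposition~\ref{prop:space}. For $d=1$ and $\eps<1/3$, let $q=\lceil1/\eps\rceil-1\ge3$. Then $1+\eps<1+1/q$ and $b=(q-1)^2-2\ge\sqrt{q+1}\ge\eps^{-1/2}$, so \eqref{eq:double} gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:plane}]
The construction is Lemma~\ref{lem:envelope}, applied to the filling $x'=x$. For the lower bound let $q=\lceil1/\eps\rceil$. Then $2\le q<2/\eps$, so $1+\eps<1+2/q$. Proposition~\ref{prop:count} with $s=\lfloor(\ell-17)/8\rfloor$ gives at least $q^{s-3}=(1/\eps)^{\Omega(\ell)}$ vertices.
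\end{proof}

\begin{thebibliography}{DHPSY26}
\small

\bibitem[Bla26]{Bla26}
L.~Blank. Fr\'echet distance in the imbalanced case. arXiv:2602.09551, 2026.

\bibitem[DHPS25]{DHPS25}
A.~Driemel, J.~H\"ockendorff, I.~Psarros, and C.~Sohler. A near-linear time approximation scheme for $(k,\ell)$-median clustering under discrete Fr\'echet distance. arXiv:2508.07008, 2025.

\bibitem[DHPSY26]{DHPSY26}
A.~Driemel, J.~H\"ockendorff, I.~Psarros, C.~Sohler, and D.~Yue. Near linear time approximation schemes for clustering of partially doubling metrics. arXiv:2603.24336, 2026.

\bibitem[DKS16]{DKS16}
A.~Driemel, A.~Krivo\v{s}ija, and C.~Sohler. Clustering time series under the Fr\'echet distance. In \emph{SODA}, 2016.

\bibitem[DP20]{DP20}
A.~Driemel and I.~Psarros. $(2+\eps)$-ANN for time series under the Fr\'echet distance. arXiv:2008.09406, 2020.

\bibitem[DPS19]{DPS19}
A.~Driemel, I.~Psarros, and M.~Schmidt. Sublinear data structures for short Fr\'echet queries. arXiv:1907.04420, 2019.

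\bibitem[FF20]{FF20}
A.~Filtser and O.~Filtser. Static and streaming data structures for Fr\'echet distance queries. arXiv:2007.10898, 2020.

\bibitem[FFK23]{FFK23}
A.~Filtser, O.~Filtser, and M.~J. Katz. Approximate nearest neighbor for curves: simple, efficient, and deterministic. \emph{Algorithmica}, 85, 2023.

\bibitem[KMT16]{KMT16}
M.~Kr\"otzsch, T.~Masopust, and M.~Thomazo. Complexity of universality and related problems for partially ordered NFAs. arXiv:1609.03460, 2016.

\bibitem[MMR19]{MMR19}
S.~Meintrup, A.~Munteanu, and D.~Rohde. Random projections and sampling algorithms for clustering of high-dimensional polygonal curves. arXiv:1907.06969, 2019.

\bibitem[MRSS26]{MRSS26}
A.~Munteanu, M.~Russo, D.~Saulpic, and C.~Schwiegelshohn. Terminal dimension reduction for time series with applications. arXiv:2607.09490, 2026.

\bibitem[MS72]{MS72}
A.~R. Meyer and L.~J. Stockmeyer. The equivalence problem for regular expressions with squaring requires exponential space. In \emph{13th Annual Symposium on Switching and Automata Theory}, 1972.

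\end{thebibliography}

\end{document}
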